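# From Combinatorial to Spectral Sparsification by Grounding Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rows and columns must be deleted from the Laplacians before an approximation of the cuts of a graph becomes a spectral approximation. Fix a constant spectral error. We show that every weighted graph on $n$ nodes has a set of $O(\epsilon n)$ nodes that works for all of its $(1\pm\epsilon)$ cut approximations at once. If the graph is simple and unweighted and the approximation is a reweighted subgraph, then $O(\epsilon^{3/2}n)$ nodes, which may depend on the subgraph, suffice. Both bounds are tight for large $n$, and we also find the tight dependence on the spectral error. The question is prompted by the $O(n^{2/3})$ bound of Ahn, Guha and McGregor on the product of effective resistance and edge connectivity, which we recover in a case where no node is deleted. We also interpolate their sampling result: in a simple, unweighted graph, oversampling by a factor $K$ in connectivity-based sampling gives a spectral approximation outside $O(n/K^{3/2})$ nodes.

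## 1 Introduction

This paper gives tight bounds on how much of a graph is responsible for the difference between approximating its cuts and approximating its Laplacian. For a graph $G$ with non-negative weights on a set $V$ of $n$ nodes, write $\lambda_G(U)$ for the weight of the cut $(U,V\setminus U)$, and write
$$\mathcal E_G(x)=x^TL_Gx=\sum_{e=(u,v)}w_e(x_u-x_v)^2$$
for the energy of $x\in\mathbb R^V$. Throughout, $0<\epsilon\le1$ and $\delta>0$, and all implied constants are absolute.

**Definition 1.** *A graph $H$ on $V$ with non-negative weights is an* $\epsilon$-cut approximation *of $G$ if*
$$|\lambda_H(U)-\lambda_G(U)|\le\epsilon\lambda_G(U)\qquad\forall U\subseteq V .$$
*If it is also a reweighted subgraph of $G$, we call it an* $\epsilon$-combinatorial sparsifier, *whatever its number of edges. We say that $H$ is* $\delta$-spectral outside $T\subseteq V$ *if*
$$|\mathcal E_H(x)-\mathcal E_G(x)|\le\delta\,\mathcal E_G(x)\qquad\forall x\in\mathbb R^V\text{ that vanish on }T .$$

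The last condition compares the two Laplacians after the rows and columns of $T$ are deleted. In electrical terms, the nodes of $T$ are grounded. We ask how large $T$ has to be.

For weighted graphs, we show that a single set of size
$$O(n)\cdot\min\Big\{1,\ \frac\epsilon\delta+\frac{\epsilon}{\delta^2}\Big\}\tag{1}$$
works for all $\epsilon$-cut approximations (Theorem 1). For simple, unweighted graphs, each $\epsilon$-combinatorial sparsifier is $\delta$-spectral outside some set of size
$$O(n)\cdot\min\Big\{1,\ \Big(\frac\epsilon\delta\Big)^{3/2}+\frac{\epsilon^{3/2}}{\delta^2}+\frac{\epsilon^2}{\delta^4}\Big\}\tag{2}$$
(Theorem 2). For every $\epsilon$ and $\delta$, both bounds are tight once $n$ is large enough.

**Connectivity and Resistance.** Let $\lambda_e$ and $r_e$ be the edge connectivity and the effective resistance between the ends of an edge $e$. Ahn, Guha and McGregor [1] proved that $r_e\lambda_e=O(n^{2/3})$ in simple, unweighted graphs, and they built a graph in which one edge attains the bound. That example is wrong in one direction and spends all $n$ nodes to achieve this. It leaves open how many directions can be wrong at once.

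Bound (2) answers this. For a combinatorial sparsifier $H$ of a simple, unweighted graph $G$, the $j$-th largest eigenvalue of $L_G^+L_H$ is $O((n/j)^{2/3})$. The inequality of [1] is the case where $j=1$ and $H$ differs from $G$ on one edge.

**Graph Sparsification.** Combinatorial sparsifiers are due to Benczúr and Karger [6]. Spectral sparsifiers are due to Spielman and Teng [18], who showed by an example that the first notion does not imply the second. Chen, Shi and Trevisan [9] separated the two notions in terms of size.

The implications from cuts to spectra that we know of assume expansion. Bilu and Linial [8] proved a converse to the expander mixing lemma. Bernstein et al. [7] showed that a factor-$\gamma$ cut approximation of a $\phi$-expander is a factor-$\mathrm{poly}(\gamma/\phi)$ spectral approximation. Closest in form to our results is a theorem of Alon et al. [3], proved with Grothendieck's inequality: a graph of low discrepancy has well-separated eigenvalues once a set of small volume is removed. There the reference graph is a complete graph with product weights, whereas here it is arbitrary. Less directly related are the eigenvalue counts for low-stretch trees in [19] and the decompositions into parts of small resistance diameter in [2, 16].

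Fung et al. [11] showed that sampling edges according to $1/\lambda_e$ preserves cuts. Ahn et al. oversampled by $O(n^{2/3})$ to obtain spectral sparsifiers in dynamic streams. The streaming problem has since been solved in near-linear space by Kapralov et al. [12], and we claim no new streaming bound. In Section 3 we show what smaller oversampling factors achieve.

## 2 Cuts vs. Energy

We will bound the spectral error at a vector $x$ by an integral of minimum cuts between level sets of $x$. Such a cut is large only if many paths run between the two level sets. Short paths are paid for by the energy of $x$, so the main task is to find a small set of nodes whose grounding pays for the long paths.

Write $\mathcal E=\mathcal E_G$ and $L=L_G$. We rely on three standard facts.

1. If $x$ differs by at least $a$ at two nodes of a path with at most $\ell$ edges, then the squared differences along the path sum to at least $a^2/\ell$.
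2. A maximum flow between two node sets, with the weights as capacities, can be chosen acyclic and decomposed into paths. In an unweighted graph the paths can be taken edge-disjoint, with one unit of flow each.
3. If $G$ is connected, then every proper principal minor of $L$ is positive, and $(L+D)^{-1}$ has non-negative entries for every positive diagonal matrix $D$.

The first lemma connects every node to the ground so that all of the new edges have equal leverage. This is an instance of the scaling of Barthe [4] and Forster [10]. The connections are then rounded to a set of nodes with a one-sided form of the barrier argument of Batson, Spielman and Srivastava [5]; see also [14].

**Lemma 1.** *For every weighted graph and every $b>1$ there are numbers $D_v\ge0$, functions $h_v:V\to\mathbb R_{\ge0}$ for $v\in V$, and a set $T_0$ of at most $5n/b$ nodes such that:*

1. *$h_v(v)=1$ and $\mathcal E(h_v)\le bD_v$ for all $v$.*
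2. *$\sum_v h_v(u)\le b$ for all $u$.*
3. *$\sum_vD_vx_v^2\le\mathcal E(x)$ for all $x$ that vanish on $T_0$.*

*Proof.* We may treat each component separately, so assume that $G$ is connected. If $n\le b$, take $D_v=0$, $h_v\equiv1$ and $T_0=\emptyset$.

Otherwise, let $D=\mathrm{diag}(e^{y_v})$ and consider
$$F(y)=\log\det(L+D)-\frac1b\sum_vy_v .$$
By Fact 3, $\det(L+D)$ is a combination, with positive coefficients, of the terms $\exp\langle 1_R,y\rangle$ over all non-empty $R\subseteq V$. The convex hull of these vectors $1_R$ is $\{z\in[0,1]^V:\sum_v z_v\ge1\}$. Since $1<b<n$, this hull contains $\mathbf 1/b$ in its interior. Hence $F(y)\to\infty$ as $\|y\|\to\infty$, and $F$ has a minimizer. There the matrix $\Gamma=(L+D)^{-1}$ satisfies $D_v\Gamma_{vv}=1/b$ for all $v$.

Define $h_v(u)=\Gamma_{uv}/\Gamma_{vv}=bD_v\Gamma_{uv}$. Then
$$\mathcal E(h_v)\le h_v^T(L+D)h_v=1/\Gamma_{vv}=bD_v ,$$
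which gives the first property. The second follows from $\Gamma D\mathbf 1=\Gamma(L+D)\mathbf 1=\mathbf 1$.

For the third, let $M=D^{-1/2}LD^{-1/2}$ and $\tau=n/b>1$. Let $M_T$ denote $M$ with the rows and columns of $T$ deleted. We maintain a set $T$ and a number $\sigma$ such that
$$M_T-\sigma I\succ0\qquad\text{and}\qquad\mathrm{tr}\,(M_T-\sigma I)^{-1}\le\tau .$$
This holds for $T=\emptyset$ and $\sigma=-1$, where the trace equals $\sum_vD_v\Gamma_{vv}=\tau$.

In one step, put $\sigma'=\sigma+1/(2\tau)$ and $A=(M_T-\sigma'I)^{-1}$. Each eigenvalue $\nu$ of $M_T$ has $\nu-\sigma\ge1/\tau$, and so $\nu-\sigma'\ge(\nu-\sigma)/2$. Thus $A\succ0$ and $\mathrm{tr}A\le2\tau$. Moving from $\sigma$ to $\sigma'$ raises the trace by
$$\frac1{2\tau}\sum_\nu\frac1{(\nu-\sigma)(\nu-\sigma')}\le\frac{\mathrm{tr}A^2}{2\tau}.$$
By the block inverse formula, adding a node $v$ to $T$ then lowers the trace by $(A^2)_{vv}/A_{vv}$. For some $v$ this is at least $\mathrm{tr}A^2/\mathrm{tr}A\ge\mathrm{tr}A^2/(2\tau)$, which restores the invariant.

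After at most $\lceil4\tau\rceil\le5\tau$ steps, either $T=V$ or $\sigma\ge1$. In the latter case $M_T\succ I$. In both cases $T_0=T$ has the third property. □

The next lemma is a local form of the known bound on the number of edges in an acyclic flow; see Karger and Levine [13]. It is the only place where the absence of parallel edges is used.

**Lemma 2.** *Consider edge-disjoint directed paths in a simple graph whose union is acyclic. If $q$ of them meet a node set $Z$, then they use at most $2|Z|\sqrt q$ edges with both ends in $Z$.*

*Proof.* Number $Z$ in topological order, and let the span of an edge inside $Z$ be the difference between the numbers of its ends. At most $|Z|\sqrt q$ edges have span at most $\sqrt q$. The spans on one path sum to at most $|Z|$, so at most $|Z|\sqrt q$ edges have larger span. □

From now on $D_v$, $h_v$ and $T_0$ are as in Lemma 1, and $D(W)=\sum_{v\in W}D_v$. We also fix a positive integer $\ell$, and we work in one of two cases:

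- *Weighted case:* $G$ is arbitrary and $\ell\ge4b$. We set $\beta=0$.
- *Simple case:* $G$ is simple and unweighted and $\ell^2\ge b$. We set $\beta=b/\ell^2$.

**Lemma 3.** *Consider paths with exactly $\ell$ edges and no repeated nodes, all inside a node set $W$, that carry flows of total value $p$ within the capacities. In the simple case, assume that each path carries one unit and that their union is acyclic. Then*
$$p=O\big(\ell D(W)+\beta|W|\big).$$

*Proof.* Say that $v$ *holds* a path if $h_v\ge1/2$ at every node of the path. By the second property in Lemma 1, a path is held by at most $2b$ nodes.

*Weighted case.* By Fact 1, the paths that contain $v$ but are not held by $v$ have total value at most $4\ell\,\mathcal E(h_v)\le4\ell bD_v$. Each path contains at least $\ell+1-2b\ge\ell/2$ nodes that do not hold it. Summing over $v\in W$ gives $p\ell/2\le4\ell bD(W)$. Hence $p\le 8bD(W)\le2\ell D(W)$.

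*Simple case.* Let $Q$ be the union of the paths, viewed as an undirected graph. For a node $v$ of $Q$, let $d_v$ be the largest $d$ such that $v$ lies in a subgraph $Q_v\subseteq Q$ of minimum degree at least $d$. Repeatedly deleting a node of minimum degree shows that
$$p\ell=|E(Q)|\le\sum_vd_v .$$
Let $p_v$ be the number of paths held by $v$. We claim that
$$d_v=O\big(bD_v+\sqrt{\ell bD_v}+\sqrt{p_v}\big).\tag{3}$$

Write $d=d_v$. We may assume that $bD_v\le\min\{d/2^7,\ d^2/(2^{15}\ell)\}$, since otherwise (3) is immediate. For $i\ge0$ let
$$Z_i=\{u\in Q_v:\ h_v(u)\ge3/4+2^{-i}/4\}.$$
These sets increase with $i$, and $v\in Z_0$. Take the first $i$ with $|Z_{i+1}|\le4|Z_i|$, so that $|Z_i|\ge4^i$.

Along an edge of $Q_v$ from $Z_i$ to a node outside $Z_{i+1}$, the function $h_v$ drops by more than $2^{-i}/8$. The number of such edges is therefore at most $64\cdot4^ibD_v\le d|Z_i|/2$. The degrees in $Q_v$ of the nodes of $Z_i$ sum to at least $d|Z_i|$. So at least $d|Z_i|/4\ge d|Z_{i+1}|/16$ edges of $Q$ lie inside $Z_{i+1}$. By Lemma 2, at least $d^2/2^{10}$ paths meet $Z_{i+1}$.

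Each of these paths has a node where $h_v\ge3/4$. By Fact 1, at most $16\ell bD_v\le d^2/2^{11}$ of them are not held by $v$. Thus $p_v\ge d^2/2^{11}$, which proves (3).

Now sum (3) over $v$, using Cauchy–Schwarz and $\sum_vp_v\le2bp$:
$$p\ell=O\Big(bD(W)+\sqrt{\ell b|W|D(W)}+\sqrt{b|W|p}\Big).$$
Considering which of the three terms is largest, we get
$$p=O\Big(bD(W)/\ell+\sqrt{\ell D(W)\cdot\beta|W|}+\beta|W|\Big).$$
The lemma follows from $b/\ell\le\ell$ and the AM-GM inequality. □

We next extend edge connectivity from edges to vectors. For $s<t$, let $\lambda_x(s,t)$ be the minimum of $\lambda_G(U)$ over all $U$ with $\{x\le s\}\subseteq U\subseteq\{x<t\}$. Define
$$\Lambda_a(x)=\int_0^a\int_{-\infty}^\infty\lambda_x(s,s+z)\,ds\,dz .$$

**Lemma 4.** *In either case, if $x$ vanishes on $T_0$ then $\Lambda_a(x)=O\big(\ell\,\mathcal E(x)+a^2\beta n\big)$ for all $a>0$.*

*Proof.* Fix $s$ and $z$. By Fact 2, take an acyclic flow of value $\lambda_x(s,s+z)$ from $\{x\le s\}$ to $\{x\ge s+z\}$ and decompose it into paths.

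Let $I$ be the top third of $[s,s+z]$ if $s+z/2\ge0$, and the bottom third otherwise. Every point of $I$ has absolute value at least $z/6$. Let $W$ be the set of nodes whose value lies in the interior of $I$. On each path, consider the segment that starts at the last node with value at most $\min I$ and ends at the next node with value at least $\max I$. All internal nodes of this segment lie in $W$.

A segment with at least $\ell+2$ edges contains a path with $\ell$ edges inside $W$. By Lemma 3, such segments carry $O(\ell D(W)+\beta|W|)$ flow in total.

Every other segment has at most $2\ell$ edges. For $e=(u,v)$, let $J_e$ be the interval between $x_u$ and $x_v$, and call $e$ *steep* if $|J_e|\ge z/(12\ell)$. The intervals of a segment's edges cover $I$, and the edges that are not steep cover length at most $z/6$. So the steep edges cover length at least $z/6$ within $I$. Therefore
$$\lambda_x(s,s+z)\le\frac6z\sum_{e\text{ steep}}w_e\,\big|J_e\cap[s,s+z]\big|+O\big(\ell D(W)+\beta|W|\big).$$

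Integrating the first term over $s$ gives $6\sum_{e\text{ steep}}w_e|J_e|$. An edge is steep only for $z\le12\ell|J_e|$, so the integral over $z$ is at most $72\ell\,\mathcal E(x)$.

For the second term, $v\in W$ requires $x_v-z<s<x_v$ and $z\le6|x_v|$. The set of such pairs $(s,z)$ with $z\le a$ has area at most $\min\{18x_v^2,\ a^2/2\}$. The second term thus integrates to $O(\ell\sum_vD_vx_v^2+a^2\beta n)$, and we finish with the third property in Lemma 1. □

**Lemma 5.** *Let $H$ be an $\epsilon$-cut approximation of $G$ and let $0<\theta\le1/4$. If $|x_u-x_v|\le1$ on every edge of $G$ and of $H$, then*
$$|\mathcal E_H(x)-\mathcal E(x)|\le4\theta\,\mathcal E(x)+\frac{4\epsilon}\theta\Lambda_\theta(x).$$

*Proof.* For $F\in\{G,H\}$, let $w_F(A,B)$ be the weight of the edges between disjoint sets $A$ and $B$. We have $2w_F(A,B)=\lambda_F(A)+\lambda_F(B)-\lambda_F(A\cup B)$ and $\lambda_G(A\cup B)\le\lambda_G(A)+\lambda_G(B)$. Hence
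$$|w_H(A,B)-w_G(A,B)|\le\epsilon\big(\lambda_G(A)+\lambda_G(B)\big).\tag{4}$$
For $s<t$, let $c_F(s,t)=w_F(\{x\le s\},\{x\ge t\})$. Then
$$\mathcal E_F(x)=2\iint_{s<t}c_F(s,t)\,ds\,dt,$$
and the integrand vanishes when $t-s>1$.

Given $s<t$, put $s'=s+\theta(t-s)$ and $t'=t-\theta(t-s)$. Let $A$ attain $\lambda_x(s,s')$, and let $B$ be the complement of a set attaining $\lambda_x(t',t)$. Then
$$\{x\le s\}\subseteq A\subseteq\{x<s'\}\qquad\text{and}\qquad\{x\ge t\}\subseteq B\subseteq\{x>t'\}.$$
Since weights are non-negative, (4) gives
$$c_H(s,t)\le w_H(A,B)\le c_G(s',t')+\epsilon\big(\lambda_x(s,s')+\lambda_x(t',t)\big).$$
Integrate over $0<t-s\le1$. The map $(s,t)\mapsto(s',t')$ has Jacobian $1-2\theta$, and each $\lambda_x$ term integrates to $\Lambda_\theta(x)/\theta$. Thus
$$\mathcal E_H(x)\le\frac{\mathcal E_G(x)}{1-2\theta}+\frac{4\epsilon}\theta\Lambda_\theta(x).$$
Because (4) is two-sided, the same inequality holds with $\mathcal E_G$ and $\mathcal E_H$ exchanged. The two inequalities imply the lemma. □

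We now fix the parameters. Let
$$\theta=\min\{\delta,1\}/16\qquad\text{and}\qquad\ell=\lfloor c\,\delta\theta/\epsilon\rfloor$$
for a sufficiently small constant $c>0$. If $\ell\le4$, then the minima in (1) and (2) are $\Omega(1)$ and we may take $T=V$. So assume $\ell\ge5$. In either case, Lemmas 4 and 5 give
$$|\mathcal E_H(x)-\mathcal E(x)|\le\frac\delta2\,\mathcal E(x)+\gamma,\qquad\text{where }\gamma=O(\epsilon\theta\beta n),\tag{5}$$
for every $x$ that vanishes on $T_0$ and changes by at most $1$ along each edge of $G$ and $H$.

**Theorem 1.** *Every weighted graph $G$ has a set $T$ of size at most (1) such that every $\epsilon$-cut approximation of $G$ is $\delta$-spectral outside $T$.*

*Proof.* Use the weighted case with $b=\ell/4$, and let $T=T_0$. This set does not depend on $H$, and $|T|\le20n/\ell=O(\epsilon n/(\delta\theta))$. Since $\gamma=0$, inequality (5) is homogeneous in $x$. It therefore holds for all $x$ that vanish on $T$. □

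**Theorem 2.** *Let $G$ be simple and unweighted, and let $H$ be an $\epsilon$-combinatorial sparsifier of $G$. Then $H$ is $\delta$-spectral outside some set $T$ of size at most (2).*

*Proof.* Use the simple case with $b=\min\{\ell^2,\ \ell^{3/2}/\theta\}$. We remove the additive term in (5) by grounding some more nodes.

Let $X$ be the set of vectors that vanish on $T_0$ and change by at most $1$ along each edge of $G$. Since $H$ is a subgraph of $G$, inequality (5) holds on $X$. For each choice of sign, consider the quadratic form
$$f(x)=\pm\big(\mathcal E_H(x)-\mathcal E(x)\big)-\delta\,\mathcal E(x).$$
It depends only on the differences along edges of $G$, which range over a polytope. So it attains its maximum over $X$ at some $x^*$. By (5),
$$0=f(0)\le f(x^*)\le\gamma-\frac\delta2\,\mathcal E(x^*).$$
Hence at most $2\gamma/\delta$ edges $(u,v)$ have $|x^*_u-x^*_v|=1$. Let $T$ consist of $T_0$ and the ends of these edges, for both signs.

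If $y$ vanishes on $T$, then $x^*+\eta y$ and $x^*-\eta y$ lie in $X$ for small $\eta>0$. Therefore
$$2\eta^2f(y)=f(x^*+\eta y)+f(x^*-\eta y)-2f(x^*)\le0 .$$
This holds for both signs, so $H$ is $\delta$-spectral outside $T$.

Finally, $\epsilon/\delta=O(\theta/\ell)$ gives
$$|T|\le\frac{5n}b+\frac{8\gamma}\delta=O\Big(\frac nb+\frac{\theta^2bn}{\ell^3}\Big)=O\Big(\frac n{\ell^2}+\frac{\theta n}{\ell^{3/2}}\Big).$$
This is $O(n)\cdot(\epsilon^2/\delta^4+\epsilon^{3/2}/\delta^2)$ when $\delta\le1$, and $O(n)\cdot(\epsilon/\delta)^{3/2}$ when $\delta>1$. □

**Corollary 1.** *In the setting of either theorem, consider the eigenvalues of $L_G^+L_H$ on the range of $L_G$. At most $2|T|$ of them lie outside $[1-\delta,1+\delta]$. In the setting of Theorem 2, the $j$-th largest is $O((n/j)^{2/3})$.*

*Proof.* A subspace of dimension greater than $|T|$ contains a non-zero vector that vanishes on $T$. So at most $|T|$ eigenvalues lie above the interval, and at most $|T|$ lie below it. For the second claim, take $\delta$ to be a large constant times $(n/j)^{2/3}$, so that $|T|<j$. □

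Raising the weight of one edge $e$ to $1+\lambda_e$ gives a $1$-combinatorial sparsifier for which the largest eigenvalue is $1+\lambda_er_e$. So the case $j=1$ contains the inequality of [1].

### 2.1 Tight Examples

We show that (1) and (2) cannot be improved, even when $H$ is a subgraph and $T$ may depend on $H$. It suffices to treat $\epsilon\le1/4$. In each example we build one graph in which $T$ must contain the required fraction of the nodes. Disjoint copies, padded with isolated nodes, then give the bound for all large $n$. In a *layered graph*, consecutive layers are completely joined, as in the examples of [1, 18].

**Small Errors.** Suppose $\delta\le1/2$, and let $\alpha=\max\{\delta,\sqrt\epsilon\}\le1/2$. We start from a base graph with distinct nodes $s_1,t_1,\dots,s_k,t_k$ and a vector $x$ such that:

- A cut that separates $j$ of the pairs $(s_i,t_i)$ has weight at least $j/\epsilon$.
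- The vector $x$ has values in $[-\alpha,\alpha]$ and energy at most $k$, with $x(s_i)=-\alpha$ and $x(t_i)=\alpha$.

Form $G$ by adding nodes $u_1,\dots,u_k$, joining $u_i$ to $s_i$ and to $t_i$ by unit edges, and setting $x(u_i)=1$. Form $H$ by doubling each edge $(u_i,s_i)$ and deleting each edge $(u_i,t_i)$. A cut changes by at most the number of pairs it separates, so $H$ is an $\epsilon$-combinatorial sparsifier. On the other hand,
$$\mathcal E_G(x)\le k+k(2+2\alpha^2)\le3.5k\qquad\text{and}\qquad\mathcal E_H(x)-\mathcal E_G(x)=4\alpha k .$$
Hence $T$ cannot be empty. We use three base graphs.

*A weighted path.* Let $k=1$. Take a path of $\lceil4\alpha^2/\epsilon\rceil$ edges of weight $1/\epsilon$, with $x$ linear along it. The graph has $O(\alpha^2/\epsilon)$ nodes, so $T$ contains an $\Omega(\min\{1,\epsilon/\delta^2\})$ fraction of them. This matches (1).

*A narrow layered graph.* Let $k=1$, $d=\lceil\epsilon^{-1/2}\rceil$ and $m=\lceil4\alpha^2d^2\rceil$. Take layers of sizes $1,d^2,d,\dots,d,d^2,1$, with $m+1$ layers of size $d$. Spreading flow evenly shows that the two end nodes are $d^2$-connected. Let $x$ be linear across the layers of size $d$ and constant beyond them, so that its energy is $4\alpha^2d^2/m\le1$.

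When $\delta\ge\epsilon^{1/4}$, the graph has $O(\delta^2\epsilon^{-3/2})$ nodes. This matches the term $\epsilon^{3/2}/\delta^2$, which dominates (2) in that range.

*A wide layered graph.* Let $k=\lceil1/\epsilon\rceil$ and $m=\lceil4\alpha^2k\rceil\ge4$. Take $m+1$ layers of size $k$, with the $s_i$ forming the first layer and the $t_i$ the last. Spreading flow evenly routes $k$ units from every $s_i$ to its $t_i$ simultaneously within the capacities, which gives the cut condition. The linear vector $x$ has energy $4\alpha^2k^2/m\le k$.

Here one grounded node need not be enough. Reset $x$ to zero on any set of at most $1/(20\alpha^2)\le k/20$ nodes. Each such node raises $\mathcal E_G$ by at most $2k\alpha^2+1\le3k\alpha^2$, and it lowers $\mathcal E_H-\mathcal E_G$ by at most $5\alpha$. The new vector has $\mathcal E_G\le3.65k$ and $\mathcal E_H-\mathcal E_G\ge3.75\alpha k$, so it still violates the spectral condition.

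Thus $T$ contains more than $1/(20\alpha^2)$ of the $O(\alpha^2k^2)$ nodes. This is an $\Omega(\min\{1,\epsilon^2/\delta^4\})$ fraction, which matches (2) when $\delta<\epsilon^{1/4}$.

**Large Errors.** For $\delta>1/2$ we use the construction of [1]. Let $\lambda=4\delta/\epsilon$. Take either a path of $\lceil\lambda\rceil$ edges of weight $\lambda$, or the narrow layered graph with $d=\lceil\sqrt\lambda\rceil$ and $m=d^2$. Join the two end nodes by a unit edge, and give that edge weight $1+4\delta$ in $H$.

Then $H$ is an $\epsilon$-combinatorial sparsifier. The vector that rises linearly from $0$ to $1$ has $\mathcal E_G\le2$ and $\mathcal E_H-\mathcal E_G=4\delta$. The two graphs have $O(\delta/\epsilon)$ and $O((\delta/\epsilon)^{3/2})$ nodes, matching (1) and (2) respectively.

Finally, Theorem 2 needs $H$ to be a subgraph. Adding an edge of weight $\epsilon$ between the ends of an unweighted path of length $\lceil2\delta/\epsilon\rceil$ gives an $\epsilon$-cut approximation that is not $\delta$-spectral. For constant $\delta$, copies of this example force $|T|=\Omega(\epsilon n)$.

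## 3 Sampling by Edge Connectivity

For sparsifiers obtained by sampling, the exponent $3/2$ can be achieved with a set that is fixed in advance. We use the theorem of Spielman and Srivastava [17], in the independent-sampling form that follows from the matrix Chernoff bound [20].

**Theorem 3.** *Let $0<\delta\le1$. In an unweighted multigraph with at most $n$ nodes, keep each edge independently with probability $p_e\ge\min\{1,\ c_0\delta^{-2}r_e\log n\}$ and give it weight $1/p_e$, where $c_0$ is an absolute constant. With probability at least $1-1/n$, the energy of every vector is preserved within a factor $1\pm\delta$.*

Let $G/T$ be the multigraph obtained by identifying the nodes of $T$, and let $r^T_e$ be the effective resistance of $e$ in it. The connectivity $\lambda_e$ is still measured in $G$.

Besides Rayleigh monotonicity and the triangle inequality for the resistance $r(u,v)$, we use three standard facts about electrical networks [15].

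1. In a connected network, $\sum_ew_er_e$ is one less than the number of nodes (Foster's theorem).
2. The Schur complement onto a node set preserves the resistances within that set.
3. A random walk from $v$ reaches $s$ before $s'$ with probability at most $r(v,s')/r(s,s')$.

**Theorem 4.** *For every simple, unweighted graph and every $K\ge1$, there is a set $T$ of $O(n/K^{3/2})$ nodes such that $r_e^T\le K/\lambda_e$ for every edge $e$.*

*Proof.* We may assume that $G$ is connected and that $K$ is an integer. We may also assume $K\ge256$, since otherwise $T=V$ works.

For each $k\in\{K,2K,4K,\dots\}$, put $R=K/(8k)$, and call $e$ *$k$-bad* if $k\le\lambda_e<2k$ and $r_e>4R$. An edge that is not $k$-bad for any $k$ already has $r_e\le K/\lambda_e$; when $\lambda_e<K$, this follows from $r_e\le1$.

Let $N_k$ be a maximal set of ends of $k$-bad edges whose pairwise resistances exceed $R$, and let $T=\bigcup_kN_k$. Both ends of a $k$-bad edge $e$ are within resistance $R$ of $N_k$, so $r^T_e\le2R\le K/\lambda_e$. It remains to show that $|N_k|=O(n/(K\sqrt k))$, because these bounds sum to $O(n/K^{3/2})$.

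For $s\in N_k$, let $g_s(u)$ be the probability that a random walk from $u$ first meets $N_k$ at $s$. The sets $W_s=\{g_s>1/2\}$ are disjoint. The energy $\mathcal E(g_s)$ is the weighted degree of $s$ in the Schur complement onto $N_k$. By Foster's theorem, that network has total weight at most $|N_k|/R$. Hence at least half of the nodes $s\in N_k$ satisfy
$$\mathcal E(g_s)\le4/R=32k/K .$$

Fix such an $s$ and a $k$-bad edge $(s,v)$. Some $s'\in N_k$ has $r(v,s')\le R$, and then $r(s,s')>3R$. So $g_s(v)<1/3$, and $v\notin W_s$.

Take $k$ edge-disjoint paths from $s$ to $v$ with acyclic union, and let $m=\lfloor K/256\rfloor$. A path that leaves $W_s$ within its first $m$ edges contributes at least $1/(4m)$ to $\mathcal E(g_s)$. At most $128mk/K\le k/2$ paths do so, and each of the others has at least $m$ edges inside $W_s$. By Lemma 2, $km/2\le2|W_s|\sqrt k$. Thus $|W_s|=\Omega(K\sqrt k)$ for at least half of the nodes $s\in N_k$, and the bound on $|N_k|$ follows from disjointness. □

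**Corollary 2.** *Let $G$ be simple and unweighted, let $K\ge1$ and $0<\delta\le1$, and let $T$ be as in Theorem 4.*

1. *Keep each edge independently with probability $p_e=\min\{1,\ c_0K\delta^{-2}\lambda_e^{-1}\log n\}$ and give it weight $1/p_e$. With probability at least $1-1/n$, the result is $\delta$-spectral outside $T$.*
2. *The edges with $r_e\lambda_e\ge2K$ have total effective resistance $O(n/K^{3/2})$.*

*Proof.* For the first claim, apply Theorem 3 to $G/T$. For the second, we may assume that $G$ is connected. Foster's theorem in $G$ and in $G/T$ gives $\sum_e(r_e-r^T_e)\le|T|$. Every term is non-negative, and an edge with $r_e\lambda_e\ge2K$ contributes at least $r_e/2$. □

When $K$ is a large constant times $n^{2/3}$, the set $T$ is empty and the first claim becomes the sampling guarantee of [1]. For large $n$, Theorem 4 and the second claim are tight. To see this, take disjoint copies of the layered graph used for large errors in Section 2.1, with $\lambda=4K$. Each copy has $O(K^{3/2})$ nodes and an edge with $r_e\ge1/2$ and $\lambda_e\ge4K$.

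## 4 Conclusions

Bounds (1) and (2) determine, up to constant factors, the number of nodes that must be grounded in the worst case. Two questions about simple graphs remain.

First, the set in Theorem 2 depends on the sparsifier, unlike the sets in Theorems 1 and 4. We do not know whether one set of size (2) can serve all $\epsilon$-combinatorial sparsifiers.

Second, the wide layered graph forces many nodes to be grounded on account of a single bad vector. So for $\delta<\epsilon^{1/4}$, the eigenvalue count in Corollary 1 may not be optimal, even though the node count is.
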